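# Randomized Kernel Steps: Approximate Semidefinite Rank Reduction in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winternitz, Tits and Absil (J. Optim. Theory Appl., 160(1):127–157, 2014) handle rank-deficient working sets by "kernel steps", and observe that about one step is spent per missing dimension. The same sequential mechanism underlies Barvinok–Pataki rank reduction in semidefinite optimization. We show that it can be avoided if an arbitrarily small perturbation of the data is allowed. Suppose we are given a feasible point of a linear matrix inequality of order $n$, with $m$ linearly independent coefficient matrices, and a linear objective that is bounded above. A randomized algorithm finds a feasible point, with no worse objective, that becomes an extreme point once the constant term is lowered by at most $\varepsilon$ times the initial slack. With probability at least $1/2$ it takes $O(\log m\,\log^2 n\,\log(n/\varepsilon))$ rounds, each as costly as one interior-point iteration. The bound is for exact arithmetic with spectral decompositions, and involves no condition number or non-degeneracy assumption. In particular, any positive semidefinite solution of $m$ linear equations can be turned, in $O(\log^3 n\,\log(n/\varepsilon))$ rounds, into a solution within relative distance $\varepsilon$ of a matrix whose rank $r$ satisfies $r(r+1)/2\le m$.

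**Key words:** semidefinite optimization, rank reduction, kernel step, purification, crossover, interior-point

**AMS Subject Classification:** 90C22; 90C51; 90C05; 68W20; 65K05

## 1 Introduction

A constraint-reduced interior-point method for linear optimization builds its search direction from a working set of nearly active constraints. When the gradients of those constraints fail to span the space, the normal matrix is singular. Winternitz, Tits and Absil [WTA14] call this *rank degeneracy*. One of their remedies is the *kernel step*: move in the common kernel of the working constraints until another constraint blocks. They prove that only finitely many such steps are taken. On their "tube-in-cube" problems, where the kernel has dimension $k$, they count almost exactly $k$ kernel steps, and at least as many kernel-like steps for a regularized variant. This raises the question of whether each missing dimension must cost a factorization of its own.

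The question reaches well beyond constraint reduction. Kernel steps are how a feasible point is purified to a vertex, and how an interior-point solution is converted to a basis; see [Meg91] and, for a recent account, [LL24]. In semidefinite optimization (SDP) they give the constructive proof of the theorem of Barvinok and Pataki [Bar95, Pat98]: if $m$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le m$. The resulting rank-reduction procedure (see [LSY16]) computes a kernel vector, moves to the boundary, and starts again. Each pass is only guaranteed to lower the rank by one.

Two other approaches to rank reduction are well known. One may optimize a generic objective by an interior-point method, for which the standard bound is of order $\sqrt n$ iterations per digit of accuracy, $n$ being the order of the matrices [NN94]. Alternatively, when the constraint matrices are positive semidefinite, Gaussian sampling gives rank $O(\varepsilon^{-2}\log m)$ with relative error $\varepsilon$ [SYZ08]; at a fixed rank, this error cannot be made small. We know of no earlier method that attains the Barvinok–Pataki bound to accuracy $\varepsilon$ with a number of factorizations polylogarithmic in both the dimension and $1/\varepsilon$.

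In this paper we give such a method. It applies to any linear matrix inequality with linearly independent coefficient matrices and a known feasible point. In $O(\log m\,\log^2 n\,\log(n/\varepsilon))$ rounds of exact linear algebra it reaches, with probability at least $1/2$, an extreme point of an inequality whose constant term has been perturbed by a relative amount $\varepsilon$ (Theorem 4.4). The iterates stay feasible for the original problem. Consequences include $\varepsilon$-accurate rank reduction to the Barvinok–Pataki bound for any block structure, and a crossover procedure that returns an extreme optimal pair of a nearby SDP.

The method replaces one long step in the kernel by a short random walk in it. The walk approaches the boundary in many directions at once, and so removes a constant fraction of the kernel dimension on average. Two facts make this work. First, the log-volume of the largest ellipsoid of safe random steps is strongly concave in the norm defined by that same ellipsoid, with an absolute constant (Proposition 3.2). Second, a good approximation of this ellipsoid can be computed from $O(\log n)$ normal matrices (Proposition 3.3). Neither fact requires the coefficient matrices to commute.

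Several ingredients have precedents. Random walks that make many constraints tight come from discrepancy theory [Ban10, LM15], and are used multiplicatively in [RR20]. Steps drawn from Dikin and John ellipsoids are used for sampling in [KN12, CDWY18], where a Metropolis filter cancels the attraction to the boundary that is exploited here. Our potential is related to the volumetric barriers of [Vai96, Ans00] and the weighted barrier of [LS14]. For linear inequalities, the ellipsoid is computed in $O(\log n)$ iterations in [CCLY19]; our matrix version uses matrix multiplicative weights [AK16].

Section 2 fixes the notation and the cost model. Section 3 proves the two facts just mentioned. The algorithm, its analysis and its consequences are in section 4, and section 5 discusses what remains open.

## 2 Preliminaries

Let $C,A_1,\dots,A_m$ be real symmetric matrices of order $n\ge2$, let $b\in\mathbb R^m$, and set $\mathcal A(y):=\sum_i y_iA_i$. The primal and dual problems are

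$$
\begin{aligned}\min\ &\langle C,X\rangle\\ \text{s.t. }&\langle A_i,X\rangle=b_i,\quad i=1,\dots,m,\\ &X\succeq0,\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}\max\ &b^Ty\\ \text{s.t. }&S(y):=C-\mathcal A(y)\succeq0.\end{aligned}
\tag{1}
$$

Here $\langle P,Q\rangle:=\operatorname{tr}(P^TQ)$. Linear optimization is the case of diagonal data. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal N$ and $\mathcal R$ for kernel and range, and $\dagger$ for the pseudo-inverse. Logarithms are natural. For $E\succeq0$, define

$$F:=\{y\mid S(y)\succeq0\},\qquad F_E:=\{y\mid S(y)-E\succeq0\}.$$

The *kernel space* of a slack matrix $Z\succeq0$ is

$$K(Z):=\{d\in\mathbb R^m\mid \mathcal A(d)w=0\ \text{ for all } w\in\mathcal N(Z)\}=\{d\mid \mathcal R(\mathcal A(d))\subseteq\mathcal R(Z)\}.$$

For diagonal data, $K(S(y))$ is the common kernel of the constraints active at $y$. The following lemma is standard [RG95].

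**Lemma 2.1.** *Let $Z\succeq0$. Then $d\in K(Z)$ if and only if $Z\pm t\mathcal A(d)\succeq0$ for some $t>0$. Hence $y\in F_E$ is an extreme point of $F_E$ if and only if $K(S(y)-E)=\{0\}$.*

*Proof.* If $d\in K(Z)$, any small $t$ works, because $Z$ is positive definite on its range. Conversely, let $Zw=0$. The two nonnegative numbers $w^T(Z\pm t\mathcal A(d))w$ sum to zero, so both vanish. Thus $(Z\pm t\mathcal A(d))w=0$, and $\mathcal A(d)w=0$. $\square$

For $X\succeq0$ and $S\succ0$, the *normal matrix* has entries $\operatorname{tr}(XA_iS^{-1}A_j)$. It is the matrix factored in an iteration of the interior-point method of [HRVW96], and it reduces to $AXS^{-1}A^T$ in linear optimization.

A *round* consists of forming and factoring one normal matrix, together with a bounded number of matrix products and spectral decompositions of order at most $\max\{m,n\}$. A product may be applied to all coefficient matrices simultaneously, and linear combinations of them may be formed. A round costs $O(mn^3+m^2n^2+m^3)$ operations, if a spectral decomposition is charged cubic cost. Computing $K(Z)$ takes one round: it is the kernel of the normal matrix in which $S=I$ and $X$ is the projector onto $\mathcal N(Z)$. Arithmetic and spectral decompositions are exact throughout.

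We quote two matrix inequalities. The Golden–Thompson inequality [Bha97, Chapter IX] states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$. Next, if the $B_a$ are symmetric of order $r$ with $\sum_aB_a^2\preceq I$, and the $g_a$ are independent uniform signs, then [Tro12, Theorem 4.1]

$$\mathbb P\Big\{\Big\|\sum_ag_aB_a\Big\|\ge t\Big\}\le2r\,e^{-t^2/2}\qquad\text{for all } t\ge0. \tag{2}$$

## 3 Weighting of the linear systems

In this section we work with a pencil

$$T(z):=I-\sum_{a=1}^kz_a\tilde A_a,\qquad z\in\mathbb R^k, \tag{3}$$

where $k\ge1$ and the $\tilde A_a$ are linearly independent symmetric matrices of order $r\le n$. In section 4 it will describe the slack along the current kernel space.

### 3.1 A strongly concave potential

Fix $z$ with $T:=T(z)\succ0$ and set $B_a:=T^{-1/2}\tilde A_aT^{-1/2}$. For symmetric $\Sigma$ of order $k$ and symmetric $W$ of order $r$, define the symmetric matrices

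$$M(\Sigma):=\sum_{a,c}\Sigma_{ac}B_aB_c,\qquad H(W):=\big[\operatorname{tr}(WB_aB_c)\big]_{a,c}.$$

Thus $H(W)$ is the normal matrix of the pencil for $X=T^{-1/2}WT^{-1/2}$ and $S=T$. It is positive definite when $W$ is, and

$$\langle W,M(\Sigma)\rangle=\langle H(W),\Sigma\rangle. \tag{4}$$

If $\Sigma=\Gamma\Gamma^T$, then $M(\Sigma)=\sum_j\big(\sum_a\Gamma_{aj}B_a\big)^2\succeq0$. Hence $M$ preserves the semidefinite order.

**Definition 3.1.** A matrix $\Sigma\succeq0$ is *admissible at $z$* if $M(\Sigma)\preceq I$, that is, if

$$\sum_{a,c}\Sigma_{ac}\tilde A_aT(z)^{-1}\tilde A_c\preceq T(z). \tag{5}$$

We let $\Sigma(z)$ be the admissible matrix of largest determinant, and set $v(z):=\log\det\Sigma(z)$.

The admissible set is closed and convex. It is bounded, by (4) with $W=I$, and it contains all small positive multiples of $I$. So $\Sigma(z)$ exists, is unique, and is positive definite.

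**Proposition 3.2.** *Suppose $T(z+d)\succ0$ and $T(z-d)\succ0$. Then*

$$\frac{v(z+d)+v(z-d)}2\le v(z)-\frac14\,d^T\Sigma(z)^{-1}d. \tag{6}$$

*Proof.* Condition (5) is invariant under congruence of the pencil. An invertible linear change of the variable $z$ adds a constant to $v$ and preserves $d^T\Sigma(z)^{-1}d$. We may therefore assume that $T(z)=I$ and $\Sigma(z)=I$. Then $v(z)=0$, $B_a=\tilde A_a$, and $\sum_aB_a^2\preceq I$.

The convex program defining $\Sigma(z)$ is strictly feasible. Its optimality conditions provide a multiplier $X\succeq0$ with $H(X)=I$ and $\langle X,I-M(I)\rangle=0$. In view of (4),

$$\operatorname{tr}(XB_aB_c)=\delta_{ac},\qquad\operatorname{tr}X=k. \tag{7}$$

In particular, the matrices $B_aX^{1/2}$ are orthonormal. Define

$$G:=\sum_ad_aB_a,\qquad\gamma:=\operatorname{tr}(XG^2)=\|d\|^2,\qquad J_{ac}:=\langle B_cGX^{1/2},B_aX^{1/2}\rangle.$$

Bessel's inequality, applied for each $c$, gives

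$$\|J\|_F^2\le\sum_c\|B_cGX^{1/2}\|_F^2=\operatorname{tr}\Big(XG\Big(\sum_cB_c^2\Big)G\Big)\le\gamma. \tag{8}$$

For $\sigma=\pm1$ let $T_\sigma:=T(z-\sigma d)=I+\sigma G$, and let $\mathbb E_\sigma$ denote the average over the two signs.

We first bound the traces of any two matrices $U_\sigma\succeq0$ such that $U_\sigma^2$ is admissible at $z-\sigma d$. With $B^\sigma_a:=\sum_c(U_\sigma)_{ac}B_c$, admissibility reads

$$\sum_aB_a^\sigma T_\sigma^{-1}B_a^\sigma\preceq T_\sigma.$$

Let $\theta\ge0$ and $R_\sigma:=I-\sigma\theta G$. Apply $2\langle P,Q\rangle\le\|P\|_F^2+\|Q\|_F^2$ to

$$P=T_\sigma^{-1/2}B_a^\sigma R_\sigma X^{1/2},\qquad Q=T_\sigma^{1/2}B_aX^{1/2},$$

and sum over $a$. Using (7) on the left and admissibility on the right, we get

$$2\operatorname{tr}U_\sigma-2\sigma\theta\langle U_\sigma,J\rangle\le\operatorname{tr}(XR_\sigma T_\sigma R_\sigma)+\sum_a\operatorname{tr}(XB_aT_\sigma B_a). \tag{9}$$

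Now $\mathbb E_\sigma T_\sigma=I$ and $\mathbb E_\sigma R_\sigma T_\sigma R_\sigma=I+(\theta^2-2\theta)G^2$. So the right-hand side of (9) averages to $2k+(\theta^2-2\theta)\gamma$. Also, $\mathbb E_\sigma\sigma\langle U_\sigma,J\rangle=\mathbb E_\sigma\sigma\langle U_\sigma-I,J\rangle$. By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E_\sigma\operatorname{tr}(U_\sigma-I)\le-\Big(\theta-\frac{\theta^2}2\Big)\gamma+\theta\sqrt\gamma\,\big(\mathbb E_\sigma\|U_\sigma-I\|_F^2\big)^{1/2}. \tag{10}$$

We use (10) twice. Let $Y_\sigma:=\Sigma(z-\sigma d)^{1/2}$. Taking $\theta=0$ gives

$$\mathbb E_\sigma\operatorname{tr}(Y_\sigma-I)\le0. \tag{11}$$

Next, obtain $U_\sigma$ from $Y_\sigma$ by replacing each eigenvalue $w$ with $u:=\min\{w,2\}$. Then $U_\sigma^2\preceq Y_\sigma^2$, so $U_\sigma^2$ is admissible. Taking $\theta=1/2$ and $\Delta:=(\mathbb E_\sigma\|U_\sigma-I\|_F^2)^{1/2}$ gives

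$$\mathbb E_\sigma\operatorname{tr}(U_\sigma-I)\le-\tfrac38\gamma+\tfrac12\sqrt\gamma\,\Delta. \tag{12}$$

Finally, for all $w>0$,

$$2\log w\le(w-1)+(u-1)-\tfrac12(u-1)^2. \tag{13}$$

Indeed, the right side minus the left side vanishes at $w=1$, and its derivative is $(w-1)(2/w-1)$ on $(0,2)$ and $1-2/w$ on $(2,\infty)$. Summing (13) over the eigenvalues of $Y_\sigma$, and using (11) and (12), we obtain

$$\mathbb E_\sigma v(z-\sigma d)\le-\tfrac38\gamma+\tfrac12\sqrt\gamma\,\Delta-\tfrac12\Delta^2\le-\tfrac38\gamma+\tfrac18\gamma=-\tfrac14\gamma.\qquad\square$$

*Remark 1.* The Euclidean ball shows why the potential must track directions rather than eigenvalues of the slack. Take $\tilde A_a=e_0e_a^T+e_ae_0^T$, $a=1,\dots,k$, so that $\Sigma(0)=I/k$. A step $d$ from the origin changes only two eigenvalues of $T$. Yet (6) shows that $v$ falls by at least $k\|d\|^2/4$.

### 3.2 Computation of the weights

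The algorithm only needs an admissible matrix whose determinant is within a constant factor per dimension of the largest one. For $W\succ0$, define

$$L(W):=\Big(I+M\big((kH(W))^{-1}\big)\Big)^{-1}.$$

Set $p:=\lceil8\log n\rceil$ and compute, for $t=1,\dots,p$,

$$\Omega_t:=\exp\Big(-\sum_{s<t}L(W_s)\Big),\qquad W_t:=\frac{\Omega_t}{\operatorname{tr}\Omega_t}. \tag{14}$$

The output, obtained in $O(\log n)$ rounds, is

$$\Sigma:=\big(3kH(\bar W)\big)^{-1},\qquad\text{where }\ \bar W:=\frac1p\sum_{t=1}^pW_t. \tag{15}$$

**Proposition 3.3.** *The matrix $\Sigma$ in (15) is admissible at $z$, and $\det\Sigma\ge3^{-k}\det\Sigma(z)$.*

*Proof.* Let $M_t:=M((kH(W_t))^{-1})$ and $L_t:=L(W_t)=(I+M_t)^{-1}$. By (4), $\langle W_t,M_t\rangle=1$. In an eigenbasis of $M_t$, the diagonal of $W_t$ is a probability vector. Convexity of $x\mapsto1/(1+x)$ therefore gives $\langle W_t,L_t\rangle\ge1/2$.

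Since $0\preceq L_t\preceq I$, we have $e^{-L_t}\preceq I-(1-e^{-1})L_t$. The Golden–Thompson inequality yields

$$\operatorname{tr}\Omega_{t+1}\le\operatorname{tr}(\Omega_te^{-L_t})\le\frac{1+e^{-1}}2\operatorname{tr}\Omega_t\le e^{-3/8}\operatorname{tr}\Omega_t.$$

Hence $\operatorname{tr}\Omega_{p+1}\le ne^{-3p/8}\le e^{-p/4}$, which implies

$$\frac1p\sum_{t=1}^pL_t\succeq\frac14I. \tag{16}$$

We next show that $L$ is concave in the semidefinite order. With $\mathbf B:=[B_1\ \cdots\ B_k]$ we have $M(\Sigma')=\mathbf B(\Sigma'\otimes I)\mathbf B^T$ for every symmetric $\Sigma'$. The formula for the optimal value of a regularized least-squares problem gives, for each $w\in\mathbb R^r$,

$$w^TL(W)w=\min_{\xi\in\mathbb R^{kr}}\Big\{\|w-\mathbf B\xi\|^2+\xi^T\big(kH(W)\otimes I\big)\xi\Big\}.$$

This is a minimum of affine functions of $W$, so it is concave in $W$. Thus (16) gives $L(\bar W)\succeq I/4$. Equivalently, $M((kH(\bar W))^{-1})\preceq3I$, so $\Sigma$ is admissible.

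For the second claim, the arithmetic–geometric mean inequality, (4), and $\operatorname{tr}\bar W=1$ give

$$\det\big(kH(\bar W)\Sigma(z)\big)^{1/k}\le\langle H(\bar W),\Sigma(z)\rangle=\langle\bar W,M(\Sigma(z))\rangle\le1.$$

Hence $\det\Sigma(z)\le\det(kH(\bar W))^{-1}=3^k\det\Sigma$. $\square$

## 4 Proposed Algorithm

### 4.1 Standing assumption

**Assumption 1.** The matrices $A_1,\dots,A_m$ are linearly independent, a point $y^0\in F$ is given, and $b^Ty$ is bounded above on $F$.

Linear independence is necessary for $F$ to have an extreme point. The choice $b=0$ is allowed. We do not require $y^0$ to be strictly feasible or $F$ to be bounded, and nothing is assumed about the active constraints at any point.

### 4.2 Algorithm details

The algorithm maintains a point $y$ and a perturbation $E\succeq0$ such that $Z:=S(y)-E\succeq0$. The subspace $\mathcal N(Z)$ plays the role of the working set. Motion is confined to $V:=K(Z)\cap b^\perp$.

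Write $Z=PP^T$ with $P$ of full column rank, and let $d_1,\dots,d_k$ be a basis of $V$. Set $\tilde A_a:=P^\dagger\mathcal A(d_a)(P^\dagger)^T$. Since $d_a\in K(Z)$, we have $\mathcal A(d_a)=P\tilde A_aP^T$. The $\tilde A_a$ are therefore linearly independent, and the pencil (3) satisfies

$$S\Big(y+\sum_az_ad_a\Big)-E=P\,T(z)\,P^T. \tag{17}$$

A *phase* walks in $z$ and then transfers the small eigenvalues of $T(z)$ to $E$.

---

**Algorithm 1: Randomized Kernel-Step**

**Input:** *Problem data:* $A_1,\dots,A_m,b,C$; *Initial iterate:* $y^0\in F$.

**Parameter:** $\varepsilon\in(0,1/2)$.

**Step 0:** *Initialization.* Set $y:=y^0$, $E:=0$, and $h:=(8\log(24n))^{-1/2}$.

**Step 1:** *Kernel.* Compute $Z$, $V$ and $k:=\dim V$. If $k=0$, go to Step 4. Otherwise form the pencil $T$, and set $z:=0$ and

$$\kappa:=\operatorname{tr}\big(S(y^0)^\dagger S(y)\big),\qquad\eta:=\frac{\varepsilon}{n\max\{1,\kappa\}},\qquad N:=\Big\lceil\frac{192}{h^2}\log\frac n\eta\Big\rceil.$$

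**Step 2:** *Walk.* Perform the following pass $N$ times. Compute $\Sigma$ at $z$ from (14)–(15), and choose $\Gamma$ with $\Gamma\Gamma^T=\Sigma$. Draw a vector $g$ of independent uniform signs and set $\Delta z:=h\Gamma g$. If $\|\sum_a\Delta z_aB_a\|\le1/2$, set $z:=z+\Delta z$; otherwise leave $z$ unchanged.

**Step 3:** *Updates.* Split the spectral decomposition of $T(z)$ as $T_{\le}+T_{>}$, where $T_\le$ carries the eigenvalues not exceeding $\eta$. Set $y:=y+\sum_az_ad_a$ and $E:=E+PT_\le P^T$. Go to Step 1.

**Step 4:** *Last kernel step.* If $K(Z)\ne\{0\}$, let $\Delta y$ be the orthogonal projection of $b$ onto $K(Z)$, and set $y:=y+t\Delta y$ with the largest $t$ such that $Z-t\mathcal A(\Delta y)\succeq0$. Return $\hat y:=y$ and $E$.

---

**Proposition 4.1.** *Suppose Assumption 1 holds. Then Algorithm 1 is well defined. Throughout its execution,*

$$0\preceq E\preceq\varepsilon S(y^0),\qquad y\in F_E,\qquad\mathcal R(S(y))\subseteq\mathcal R(S(y^0)),\qquad b^Ty\ge b^Ty^0, \tag{18}$$

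*and the successive spaces $V$ are nested and nonincreasing. If the algorithm stops, $\hat y$ is an extreme point of $F_E$. If the data are block diagonal, then $E$ has the same block structure.*

*Proof.* An accepted step replaces $T$ by $T^{1/2}(I-G)T^{1/2}$, where $G:=\sum_a\Delta z_aB_a$ has norm at most $1/2$. So $T(z)\succ0$ throughout Step 2.

By (17), Step 3 replaces $Z$ by $Z^+=PT_>P^T\succeq0$. Thus $y\in F_E$, and $\mathcal R(Z^+)\subseteq\mathcal R(Z)$, which gives $K(Z^+)\subseteq K(Z)$. By induction, the ranges of $Z$, $E$ and $S(y)=Z+E$ lie in $\mathcal R(S(y^0))$. Consequently $S(y)\preceq\kappa S(y^0)$ at the start of each phase, and the increment of $E$ in that phase satisfies

$$0\preceq PT_\le P^T\preceq\eta Z\preceq\eta\kappa S(y^0)\preceq(\varepsilon/n)S(y^0).$$

A nonzero increment lowers the rank of $Z$, so there are at most $n$ of them. Hence $E\preceq\varepsilon S(y^0)$. Before Step 4, $b^Ty$ is constant.

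At Step 4 we have $K(Z)\cap b^\perp=\{0\}$. If $K(Z)\ne\{0\}$, it is therefore a line spanned by $\Delta y$, and $b^T\Delta y>0$. The step length is finite because the objective is bounded above on $F\supseteq F_E$. The new slack $Z^+$ has range in $\mathcal R(Z)$, so (18) persists and $K(Z^+)\subseteq K(Z)$. Maximality of $t$ and Lemma 2.1 give $\Delta y\notin K(Z^+)$. So the final kernel space is $\{0\}$ in every case, and $\hat y$ is extreme by Lemma 2.1.

Finally, $P$ is unique up to right multiplication by an orthogonal matrix, and $PT_\le P^T$ does not depend on that choice. For block-diagonal data we may take $P$ block diagonal, and the last claim follows by induction. $\square$

### 4.3 Termination and complexity

We begin with a single pass. It lowers the potential by an amount proportional to $k$, whereas the inverse slack grows at a rate that does not depend on $k$.

**Lemma 4.2.** *Let $z^+$ result from one pass of Step 2 started at $z$. Then $\mathbb Ez^+=z$, and*

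$$\mathbb E\,v(z^+)\le v(z)-\frac{h^2k}{24},\qquad\mathbb E\operatorname{tr}T(z^+)^{-1}\le\Big(1+\frac43h^2\Big)\operatorname{tr}T(z)^{-1}.$$

*Proof.* Let $G:=\sum_a\Delta z_aB_a$, and let $\chi$ be the indicator of acceptance. The map $g\mapsto-g$ preserves $\chi$ and reverses $\Delta z$. So $z^+-z$ is symmetrically distributed, and $\mathbb Ez^+=z$.

We have $G=h\sum_jg_jB_j'$, where $B_j':=\sum_a\Gamma_{aj}B_a$. By Proposition 3.3, $\sum_j(B_j')^2=M(\Sigma)\preceq I$. Hence $\mathbb EG^2\preceq h^2I$ and, by (2),

$$\mathbb P\{\chi=0\}\le2ne^{-1/(8h^2)}=\tfrac1{12}.$$

Let $q:=\Delta z^T\Sigma(z)^{-1}\Delta z=g^T\Lambda g$, where $\Lambda:=h^2\Gamma^T\Sigma(z)^{-1}\Gamma\succeq0$. The arithmetic–geometric mean inequality and Proposition 3.3 give

$$\mathbb Eq=h^2\operatorname{tr}\big(\Sigma(z)^{-1}\Sigma\big)\ge h^2k/3.$$

Moreover, $\mathbb Eq^2=(\operatorname{tr}\Lambda)^2+2\sum_{i\ne j}\Lambda_{ij}^2\le3(\mathbb Eq)^2$. By Cauchy–Schwarz, $\mathbb E[(1-\chi)q]\le\frac12\mathbb Eq$, so $\mathbb E[\chi q]\ge h^2k/6$. Pairing $g$ with $-g$ and applying Proposition 3.2, we get

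$$\mathbb E\,v(z^+)\le v(z)-\tfrac14\mathbb E[\chi q]\le v(z)-h^2k/24.$$

For the last claim, $\|G\|\le1/2$ implies

$$\tfrac12\big[(I-G)^{-1}+(I+G)^{-1}\big]=(I-G^2)^{-1}\preceq I+\tfrac43G^2.$$

The same pairing then gives $\mathbb E\,T(z^+)^{-1}\preceq(1+\frac43h^2)T(z)^{-1}$. $\square$

These two estimates can hold over many passes only if a constant fraction of the directions become tightly constrained. The next proposition makes this precise.

**Proposition 4.3.** *Suppose Assumption 1 holds. Let $k\ge1$ and $k^+$ be the dimensions of $V$ before and after a phase. Conditionally on the state at the start of that phase,*

$$\mathbb E\,k^+\le\Big(1-\frac1{129}\Big)k.$$

*Proof.* A change of basis in $V$ adds a constant to $v$, so it does not affect the conclusions of Lemma 4.2. We may thus assume that the $\tilde A_a$ are orthonormal for $\langle\cdot,\cdot\rangle$. Let $z$ be the last point of the walk, and set

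$$\ell:=\log(n/\eta),\qquad\tau:=h^2N,\qquad\lambda:=\log\operatorname{tr}T(z)^{-1}.$$

Then $\tau\ge192\ell$. Also $\ell\ge2$, because $n/\eta\ge n^2/\varepsilon\ge8$.

Any $\Sigma$ admissible at $0$ satisfies $\operatorname{tr}\Sigma=\operatorname{tr}M(\Sigma)\le n$. Hence

$$v(0)\le k\log n. \tag{19}$$

We now bound $v(z)$ from below, for each outcome of the walk. An orthogonal change of coordinates preserves both $v$ and the orthonormality of the $\tilde A_a$. So assume that $d_1,\dots,d_{k^+}$ span the new space $V$.

For $a\le k^+$, the range of $P\tilde A_aP^T$ lies in that of $PT_>P^T$. The range of $\tilde A_a$ therefore lies in the span of the eigenvectors of $T(z)$ with eigenvalues above $\eta$. Since $\|\tilde A_a\|\le1$, the matrix $B_a=T(z)^{-1/2}\tilde A_aT(z)^{-1/2}$ satisfies $\|B_a\|\le1/\eta$. For $a>k^+$ we have $\|B_a\|\le\|T(z)^{-1}\|\le e^\lambda$.

The diagonal matrix with entries $1/(k\|B_a\|^2)$ is admissible at $z$. It follows that

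$$v(z)\ge-k\log k-2k^+\log(1/\eta)-2(k-k^+)\lambda. \tag{20}$$

Since $k\le n^2$, (19) and (20) give

$$v(0)-v(z)\le3k\ell+2(k-k^+)\lambda. \tag{21}$$

Let $\lambda_0:=\log n+4\tau/3$. Applying Lemma 4.2 to each of the $N$ passes, we find

$$\mathbb E[v(0)-v(z)]\ge k\tau/24,\qquad\mathbb E\,e^{\lambda-\lambda_0}\le1.$$

Since $\lambda\le\lambda_0+e^{\lambda-\lambda_0}$ and $0\le k-k^+\le k$, taking expectations in (21) yields

$$\frac{k\tau}{24}\le(3\ell+2)k+2\lambda_0\,\mathbb E[k-k^+].$$

Now $3\ell+2\le4\ell\le\tau/48$, and $2\lambda_0\le2(\frac1{192}+\frac43)\tau=\frac{257}{96}\tau$. Therefore $\mathbb E[k-k^+]\ge2k/257\ge k/129$. $\square$

**Theorem 4.4.** *Suppose Assumption 1 holds, and let $\varepsilon\in(0,1/2)$. Then Algorithm 1 stops with probability one, and the following hold.*

*(i) The output satisfies $0\preceq E\preceq\varepsilon S(y^0)$ and $b^T\hat y\ge b^Ty^0$. The point $\hat y$ is an extreme point of $F_E$, and*

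$$(1-\varepsilon)F+\varepsilon y^0\subseteq F_E\subseteq F.$$

*(ii) For every $\delta\in(0,1/2]$, with probability at least $1-\delta$, the number of rounds is*

$$O\Big(\log^2n\ \log\frac m\delta\ \log\frac n{\varepsilon\delta}\Big), \tag{22}$$

*where the implied constant is absolute.*

*(iii) If $b=0$ and $F$ is bounded, then $\mathbb E\hat y=y^0$.*

*Proof.* Let $k_j$ and $y^j$ be the values of $k$ and $y$ after $j$ phases, both held constant once $k=0$. By Proposition 4.3,

$$\mathbb P\{k_j\ge1\}\le\mathbb Ek_j\le me^{-j/129}.$$

So the algorithm stops almost surely. With probability at least $1-\delta/2$ it uses at most $\lceil129\log(2m/\delta)\rceil$ phases.

Claim (i) follows from Proposition 4.1, together with $S((1-\varepsilon)y+\varepsilon y^0)\succeq\varepsilon S(y^0)\succeq E$ for $y\in F$.

The length $N$ of a phase is fixed when the phase starts, so Lemma 4.2 shows that $\{y^j\}$ is a martingale. Hence $\kappa_j:=\operatorname{tr}(S(y^0)^\dagger S(y^j))$ is a nonnegative martingale with $\kappa_0\le n$. By the maximal inequality, $\sup_j\kappa_j\le2n/\delta$ with probability at least $1-\delta/2$. On that event, every phase has $n/\eta\le2n^3/(\varepsilon\delta)$, and therefore $N=O(\log n\,\log(n/(\varepsilon\delta)))$. Each pass takes $O(\log n)$ rounds, while Steps 1, 3 and 4 take $O(1)$ rounds each. This proves (ii).

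If $b=0$, Step 4 does not move $y$. If $F$ is also bounded, then $\hat y$ is the limit of a bounded martingale, which proves (iii). $\square$

*Remark 2.* For linear inequalities $A^Ty\le c$, the matrix $E$ is diagonal. Let $Q$ index the zero diagonal entries of $S(\hat y)-E$. Then $s_i(\hat y)\le\varepsilon s_i(y^0)$ for $i\in Q$, and $\operatorname{rank}A_Q=m$. In the terms of [WTA14], a full-rank working set of nearly active constraints is thus reached within the bound (22), whatever the dimension of the "tube".

### 4.4 Extensions

In the three corollaries below, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1/2]$. Each procedure stops almost surely and, with probability at least $1-\delta$, takes

$$O\Big(\log^2n\ \log\frac n\delta\ \log\frac n{\varepsilon\delta}\Big) \tag{23}$$

rounds. This is (22) for a pencil of order at most $2n$ in at most $n^2$ variables.

#### 4.4.1 Primal rank reduction

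Suppose the data and the primal variable are block diagonal, possibly with a single block. The $A_i$ need not be linearly independent here.

**Corollary 4.5.** *Let $X^0$ be primal feasible, and suppose the primal objective is bounded below. Within the bound (23) one obtains a primal feasible $X$ with $\langle C,X\rangle\le\langle C,X^0\rangle$, and a block-diagonal splitting*

$$X=\hat X+E,\qquad\hat X\succeq0,\qquad0\preceq E\preceq\varepsilon X^0,$$

*such that the ranks $r_j$ of the blocks of $\hat X$ satisfy*

$$\sum_j\frac{r_j(r_j+1)}2\le m.$$

*Moreover, $\mathcal R(\hat X)\subseteq\mathcal R(X^0)$, and $\hat X$ is an extreme point of the primal feasible set with right-hand sides $b_i-\langle A_i,E\rangle$.*

*Proof.* Let $\mathcal D$ be the space of block-diagonal symmetric matrices orthogonal to all $A_i$, with basis $\{D_a\}$. If $\mathcal D=\{0\}$, take $X=X^0$ and $E=0$. Otherwise apply Algorithm 1 to the pencil $X(u):=X^0-\sum_au_aD_a$, from $u=0$, with objective $\sum_a\langle C,D_a\rangle u_a$. Assumption 1 holds for this pencil. Set $X:=X(\hat u)$ and $\hat X:=X-E$.

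By Proposition 4.1 and Lemma 2.1, no nonzero element of $\mathcal D$ has range in $\mathcal R(\hat X)$. The block-diagonal symmetric matrices with range in $\mathcal R(\hat X)$ form a space of dimension $\sum_jr_j(r_j+1)/2$. The map $D\mapsto(\langle A_i,D\rangle)_{i\le m}$ is injective on that space, which gives the rank bound. The other claims are those of Proposition 4.1 and Theorem 4.4. $\square$

In particular, $(1-\varepsilon)b_i\le\langle A_i,\hat X\rangle\le b_i$ whenever $A_i\succeq0$.

*Remark 3.* The pencil in this proof may have about $n^2/2$ variables, but its normal matrices need not be formed. After scaling, the $B_a$ span the orthogonal complement, among block-diagonal symmetric matrices, of at most $m+1$ known matrices. The matrix $H(W)$ represents the restriction to that complement of the form $B\mapsto\operatorname{tr}(WB^2)$, which is diagonal in the entries of $B$ in an eigenbasis of $W$. Its inverse is therefore a diagonal operator minus a correction of rank at most $m+1$. So a Schur complement of order $m+1$ suffices.

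#### 4.4.2 Two-sided bounds

The constraint $0\preceq X\preceq I$ arises when one seeks a projector, for example in multi-criteria dimensionality reduction [TSS+19].

**Corollary 4.6.** *Let $X^0$ satisfy $0\preceq X^0\preceq I$ and $\langle A_i,X^0\rangle=b_i$, $i=1,\dots,m$. Within the bound (23) one obtains an $X$ that satisfies the same constraints, has $\langle C,X\rangle\le\langle C,X^0\rangle$, and has at most $f$ eigenvalues in $(\varepsilon,1-\varepsilon)$, where $f(f+1)/2\le m$.*

*Proof.* Define $\mathcal D$ and $X(u)$ as above, with a single block. If $\mathcal D=\{0\}$, take $X=X^0$ and $f=n$. Otherwise apply Algorithm 1 to $\operatorname{diag}(X(u),I-X(u))$, with the same objective as before. It returns $X$ and $E=\operatorname{diag}(E_1,E_2)\preceq\varepsilon I$.

Let $\mathcal N_1:=\mathcal N(X-E_1)$, $\mathcal N_2:=\mathcal N(I-X-E_2)$, and $f:=n-\dim(\mathcal N_1+\mathcal N_2)$. No nonzero element of $\mathcal D$ vanishes on $\mathcal N_1+\mathcal N_2$, so $f(f+1)/2\le m$. The Rayleigh quotient of $X$ is at most $\varepsilon$ on $\mathcal N_1$ and at least $1-\varepsilon$ on $\mathcal N_2$. By the Courant–Fischer theorem, at most $n-\dim\mathcal N_1-\dim\mathcal N_2\le f$ eigenvalues lie strictly between these values. $\square$

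#### 4.4.3 Crossover

Finally, a nearly optimal pair can be converted to an extreme optimal pair of a nearby problem with the same matrices $A_i$.

**Corollary 4.7.** *Suppose the $A_i$ are linearly independent. Let $(X,y)$ be feasible for (1), with $S:=S(y)$ and duality gap $\mu:=\langle X,S\rangle$. Within the bound (23) one obtains symmetric matrices $\Delta_p,\Delta_d$ with*

$$\|\Delta_p\|\le\sqrt\mu+\varepsilon\|X\|,\qquad\|\Delta_d\|\le\sqrt\mu+\varepsilon\|S\|,$$

*and a pair $(\hat X,\hat y)$ that is optimal for (1) with $b_i$ replaced by $b_i-\langle A_i,\Delta_p\rangle$ and $C$ by $C-\Delta_d$. Both $\hat X$ and $\hat y$ are extreme points of the perturbed feasible sets.*

*Proof.* Write $X-S=X'-S'$, where $X',S'\succeq0$ are the positive and negative parts. Then $X'S'=0$, $\|X'\|\le\|X\|$ and $\|S'\|\le\|S\|$. Set $R:=X-X'=S-S'$. Then

$$\mu=\langle X'+R,\,S'+R\rangle=\langle X',S\rangle+\langle X,S'\rangle+\|R\|_F^2\ge\|R\|_F^2.$$

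Apply Algorithm 1, with zero objective, to the pencil $C-R-\mathcal A(\cdot)$, whose value at $y$ is $S'$. This gives $\hat y$ and $0\preceq E_d\preceq\varepsilon S'$. Apply Corollary 4.5, with zero objective, to $X'$ and the right-hand sides $\langle A_i,X'\rangle$. This gives $\hat X$ and $0\preceq E_p\preceq\varepsilon X'$. Use failure probability $\delta/2$ for each call.

Set $\Delta_p:=R+E_p$ and $\Delta_d:=R+E_d$. The norm bounds hold, and $\hat X$ and $\hat y$ are extreme points of the perturbed feasible sets. The range of $\hat X$ lies in $\mathcal R(X')$ and, by (18), the range of the perturbed slack at $\hat y$ lies in $\mathcal R(S')$. These two spaces are orthogonal, so the duality gap is zero. $\square$

## 5 Concluding Remarks

We have shown that rank degeneracy need not be removed one dimension at a time. For any linear matrix inequality satisfying Assumption 1, polylogarithmically many normal matrices lead from a feasible point to an extreme point of an arbitrarily close inequality. Semidefinite rank reduction to the Barvinok–Pataki bound follows, to accuracy $\varepsilon$, with only logarithmic dependence on $1/\varepsilon$.

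The guarantee is one of backward error. The point $\hat y$ is exactly feasible, but we do not prove that it is close to an extreme point of the unperturbed set $F$. The analysis assumes exact arithmetic, its constants are large, and no numerical experiments were carried out. The algorithm purifies a given point and does not optimize, so (22) is not a bound for solving (1). Whether the perturbation or the randomization can be removed while keeping a polylogarithmic number of rounds is left open.
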